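# Provable Learning of One-Hidden-Layer ReLU Networks under Smoothed Input Distributions via Gradient Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of learning a one-hidden-layer ReLU network with a single linear output, when the inputs come from an arbitrary distribution perturbed by small Gaussian noise. Daniely, Srebro and Vardi proved that, with a ReLU on the output, this task is cryptographically hard even if the weights are perturbed too. They left the linear output open. We show that it can be learned in polynomial time whenever the width is at most the input dimension, for every input distribution with bounded moments, and from noisy labels. As in their model, the learner may depend on the distribution. In general it does so through a polynomial-size advice string. No advice is needed for their hard distribution, or for an unknown distribution on the Boolean cube at small noise. The result extends to polynomial width if few neurons cut the distribution at a bottleneck.

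## 1 Introduction

A one-hidden-layer ReLU network of width $m$ on $\mathbb R^d$ computes

$$f(x)=c_0+\langle c,x\rangle+\sum_{i=1}^m a_i[z_i(x)]_+,\qquad z_i(x)=\langle w_i,x\rangle+b_i,\quad \|w_i\|=1. \tag{1}$$

Given random examples, the task is to find an efficiently computable $\hat f$ with $\mathbb E(\hat f-f)^2\le\epsilon$. Without assumptions, this is cryptographically hard (Klivans and Sherstov, 2006; Daniely and Vardi, 2021). The known polynomial-time algorithms for growing width typically require a) Gaussian inputs, b) symmetric inputs and as many outputs as neurons, or c) that every neuron contributes noticeably to a higher-order moment tensor; see Table 1.

Daniely, Srebro and Vardi (2023a) asked whether smoothing can replace such requirements. In their model the parameters receive a small Gaussian perturbation, and the input is

$$x=u+\omega g,\qquad u\sim\mathcal D,\quad g\sim\mathcal N(0,I_d)\text{ independent of }u. \tag{2}$$

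The learner may depend on $\mathcal D$. Assuming local pseudorandom generators, they proved that $[f]_+$ is hard to learn when $\mathcal D$ is a product of Bernoulli distributions. They listed the case without the output activation as unsettled. We answer it affirmatively for $m\le d$, the regime that contains their hard networks.

**Model Justification.** For inverse-polynomial $\omega$, model (2) contains essentially discrete distributions. On the perturbed Boolean cube, a neuron can be active on half of the inputs while almost no input comes near its kink $\{z_i=0\}$. Its expected derivatives of order two and higher are then exponentially small, so methods that decompose derivative tensors miss it. Hardness reductions are built from such neurons, and they are the main difficulty here.

### 1.1 Overview of the results

Let $s_i(x)=\mathbf 1[z_i(x)>0]$ be the *gate* of neuron $i$. The gradient

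$$\nabla f(x)=c+\sum_i s_i(x)\,a_iw_i$$

follows a dictionary model whose coefficients are binary and arbitrarily dependent. We never observe it.

We first recover and subtract the neurons whose kinks carry noticeable mass. The remaining label is nearly affine in $g$, with the gradient as its slope, so we can estimate the moments of the gradient. Four moments determine a convex body that contains most gradients. On this body every unknown gate coordinate is approximately confined to $[0,1]$. Any predictor that takes values in the body, and has the correct correlation with $x$, must reproduce the remaining neurons. We therefore never have to identify their directions.

### 1.2 Contributions

- **Arbitrary smoothed distributions.** Networks with well-conditioned hidden weights are learnable in polynomial time under (2), with no assumption on the shape of $\mathcal D$ or on the signs of the $a_i$ (Theorem 1, Proposition 1). This settles the question above for $m\le d$ (Corollary 1).
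- **Overcomplete networks.** Only neurons that cut the distribution at a bottleneck must be linearly independent. For the others, independence of a Khatri–Rao power suffices. This contains the Gaussian prediction guarantee of Awasthi et al. (2021).
- **A barrier.** Dropping the condition on bottleneck neurons would give a polynomial-time distribution-free learner for decision trees (Proposition 2).

**Table 1.** Guarantees for learning one-hidden-layer networks.

| Work | Inputs | Network | Time |
|---|---|---|---|
| This work | any smoothed $\mathcal D$, with a Hermite oracle or advice | well-conditioned; wider under A.1–A.2 | polynomial |
| Janzamin et al. (2015) | known score functions | non-degenerate; expected derivatives of every activation bounded below | polynomial |
| Ge et al. (2019) | symmetric | non-degenerate; at least $m$ outputs | polynomial |
| Awasthi et al. (2021) | Gaussian | well-conditioned Khatri–Rao power | polynomial |
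| Diakonikolas et al. (2026); Zheng (2026) | Gaussian | positive output weights | polynomial |
| Daniely et al. (2023b) | any, on a sphere | random weights | $\text{size}^{\mathrm{poly}(1/\epsilon)}$ |

### 1.3 Related works

**Moment Methods.** Janzamin et al. (2015) obtain derivative tensors of a network from score functions and then decompose them. Awasthi et al. (2021) handle ReLU biases under Gaussian inputs, where a neuron missed by the tensors is almost affine. That last fact fails under (2). Our first stage follows these works, using a form of simultaneous diagonalization (Leurgans et al., 1993) that tolerates arbitrarily weak components. Estimating the moments of a random slope goes back to Beran and Hall (1992); see also Sedghi et al. (2016).

**Convex Relaxations and Correlations.** Our convex body combines the theta body of Gouveia et al. (2010) with a Christoffel function (Lasserre and Pauwels, 2019). Chow (1961) showed that a halfspace is determined by its correlations with affine functions, and De et al. (2014) gave an efficient reconstruction. We apply this principle to many halfspaces at once, in an unknown basis, using the iteration of Blackwell (1956). The advice string comes from the regularity argument of Trevisan et al. (2009).

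**Notation.** We write $\tilde x=(1,x)$ and $\tilde w_i=(b_i,w_i)$, with the first coordinate indexed by $0$. The norm $\|\cdot\|$ is Euclidean on vectors, matrices, tensors and polynomial coefficients. Vectors $v_i$ are *$\sigma$-independent* if $\|\sum_i\lambda_iv_i\|\ge\sigma\|\lambda\|$ for all $\lambda$. The Hermite tensors are defined by $\nabla^k\gamma=(-1)^k\mathrm{He}_k\,\gamma$, where $\gamma$ is the standard Gaussian density.

Throughout, $\ell\ge1$ is a fixed integer and $N\ge2$ is a known size parameter. We write $X\lesssim Y$ if $X\le N^CY$ for a constant $C$ depending only on $\ell$, and $O_N(Y)$ for a term of norm $\lesssim Y$. Time counts operations on real numbers, with spectral decompositions treated as exact.

## 2 Problem Formulation

We observe independent pairs $(x,y)$, where $x$ follows (2) and $y=f(x)+\nu$. The noise $\nu$ has mean zero and is independent of $(u,g)$. Its law is unknown, and neither $u$ nor $g$ is observed.

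To expose the kinks, let $\rho_k$ be the $k$-th distributional derivative of $[\cdot]_+$, so that $z\rho_{k+1}(z)=(1-k)\rho_k(z)$. The vector-valued operator

$$D_k=\big(1-k-\langle x,\nabla\rangle,\ \nabla\big)$$

therefore maps $\rho_k(z_i)$ to $\tilde w_i\rho_{k+1}(z_i)$. Apply $D_0,\dots,D_{2\ell-1}$ in turn, entrywise, and call the result $\mathsf D$. This operator annihilates affine functions, and

$$\mathsf D[z_i]_+=\delta^{(2\ell-2)}(z_i)\,h_ih_i^\top,\qquad h_i=\tilde w_i^{\otimes\ell}.$$

Let $\gamma_u$ be the density of $x$ given $u$. For a polynomial $\varphi$ of degree at most $4\ell$, define $\Psi_\varphi$ through the formal adjoint, by $\mathsf D^*(\varphi\gamma_u)=\Psi_\varphi(x,g)\gamma_u$. Each entry of $\Psi_\varphi$ is a linear combination of products of a monomial in $x$ of degree at most $6\ell$ and an entry of $\mathrm{He}_k(g)$ with $k\le2\ell$. The coefficients are computable from $\varphi$ and $\omega$.

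Put $H(F,\varphi)=\mathbb E[F\,\Psi_\varphi(x,g)]$. Integrating by parts conditionally on $u$ gives

$$H(y,\varphi)=\sum_i L_i(\varphi)\,h_ih_i^\top,\qquad L_i(\varphi)=a_i\,\mathbb E_u\big\langle\delta^{(2\ell-2)}(z_i),\varphi\gamma_u\big\rangle. \tag{3}$$

It also shows that $H(F,\varphi)=0$ whenever $F$ is affine in $x$ for each fixed $u$.

## 3 Algorithm

Since $g$ is hidden, the algorithm needs a substitute for $\mathrm{He}_k(g)$. This is its only dependence on $\mathcal D$.

Let $\mathcal T$ consist of the functions $F^jM$, where $0\le j\le4$, $M$ is a monomial of degree at most $6\ell$, and $F$ has the form (1) with at most $2N$ neurons. The weights of $F$ need not be normalized, but all its parameters lie in $[-2N,2N]$.

**Definition 1 (Hermite oracle).** A $(\chi,\Lambda)$-*Hermite oracle* is a possibly randomized map from $x$ to tensors $S_1,\dots,S_{4\ell}$ such that, entrywise,

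$$\big|\mathbb E\big[T(x)(S_k-\mathrm{He}_k(g))\big]\big|\le\chi\quad\text{for all }T\in\mathcal T,\qquad \mathbb E S_k^4\le\Lambda^4.$$

For a sufficiently large constant $C_0=C_0(\ell)$, set

$$t=\epsilon^2N^{-C_0},\qquad \eta=t^{28}.$$

To *estimate* an expectation, we average over fresh examples, with $S_k$ in place of $\mathrm{He}_k(g)$. Estimates carry hats, and estimates of symmetric matrices are symmetrized.

**I. Recover the visible kinks.** Draw polynomials $\varphi_1,\varphi_2$ of degree at most $4\ell$ with independent $\mathcal N(0,1)$ coefficients. Estimate $A_j=H(y,\varphi_j)$ for $j=1,2$. Then, for each $r\in\eta^{17}\mathbb Z$ with $|r|\le\eta^{-2}$:

1. Find a top unit eigenvector $v$ of $\hat A_1^2-\eta^{-30}(\hat A_2-r\hat A_1)^2$. Skip this $r$ if the eigenvalue is below $\eta^4$.
2. Reshape $\hat A_1v$ into a matrix with $d+1$ rows. Scale its top left singular vector to $(\hat b,\hat w)$ with $\|\hat w\|=1$. This is the usual way to untangle a Khatri–Rao column; see, e.g., Rambhatla et al. (2020, Alg. 2).
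3. Skip this $r$ if $\hat w$ is within $1/(2\ell N)$ of a previously kept direction, up to sign.
4. Put $\hat z=\langle\hat w,x\rangle+\hat b$ and estimate $A'=H([\hat z]_+,\varphi_1)$. Keep the neuron $\hat a[\hat z]_+$, where $\hat a=\langle\hat A_1v,\hat A'v\rangle/\|\hat A'v\|^2$.

Let $f_1$ be the sum of the kept neurons, and put $y'=y-f_1(x)$.

**II. Enclose the remaining gradients.** Set $M_0=1$, and estimate

$$M_k=\frac{\mathbb E[(y')^k\,\mathrm{He}_k(g)]}{k!\,\omega^k}\quad(1\le k\le4),\qquad \Omega=\mathbb E\big[y'\big(\omega^{-1}g\tilde x^\top-[\,0\ \ I_d\,]\big)\big].$$

For a random vector $q$, each entry of $\Sigma=\mathbb E[(\tilde q\otimes\tilde q)(\tilde q\otimes\tilde q)^\top]$ is an entry of $\mathbb Eq^{\otimes k}$ for some $k\le4$. Form $\hat\Sigma$ by substituting $\hat M_k$ for these moments, and put $\bar\Sigma=\hat\Sigma+2t^6I$. Define

$$K=\big\{Z\succeq0:\ Z_{00}=1,\ \ \operatorname{tr}Z\le5N^4,\ \ \operatorname{vec}(Z)^\top\bar\Sigma^{-1}\operatorname{vec}(Z)\le t^{-2}\big\}.$$

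Let $P$ be the set of $p\in\mathbb R^d$ such that $(1,p)$ is the first column of some $Z\in K$.

**III. Match correlations and regress.** Start from $G_0=0$. For $j=1,\dots,R=\lceil t^{-2}\rceil$, let $p_j(x)\in P$ maximize $\langle p,G_{j-1}\tilde x\rangle$ up to error $t\|G_{j-1}\|\|\tilde x\|$, using a fixed deterministic solver. Update

$$G_j=G_{j-1}+\hat\Omega-\hat{\mathbb E}[p_j(x)\tilde x^\top].$$

Put $\bar p=R^{-1}\sum_jp_j$ and $\Phi(x)=(1,\bar p(x))\otimes\tilde x$. Minimize the empirical squared error between $y'$ and $\langle\theta,\Phi(x)\rangle$ over $\|\theta\|\le1/t$, on fresh examples and to accuracy $t$. Output $\hat f=f_1+\langle\theta,\Phi\rangle$.

**Runtime.** All dimensions, loop lengths and inverse accuracies are polynomial in $N/\epsilon$. Evaluating $\hat f$ requires $R$ semidefinite programs.

## 4 Main Result

**Model Assumptions.** Let $\kappa_i$ be the density of $z_i(x)$ at zero.

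**Definition 2 (Bottleneck).** Neuron $i$ is an *$N$-bottleneck* if $\min\{\Pr[z_i>0],\Pr[z_i\le0]\}>N\kappa_i$.

- **A.1** The vectors $w_1^{\otimes\ell},\dots,w_m^{\otimes\ell}$ are $1/N$-independent.
- **A.2** The vectors $w_i$ of the $N$-bottleneck neurons are $1/N$-independent.
- **A.3** The quantities $d,m,\omega,1/\omega,|a_i|,|b_i|,|c_0|,\|c\|$ are at most $N$. Also, $\mathbb E\|u\|^{40\ell}\le N^{40\ell}$ and $\mathbb E\nu^{16}\le N^{16}$.
- **A.4** An $(\eta^{21},\Lambda)$-Hermite oracle is available.

If $w_1,\dots,w_m$ are $1/N$-independent, then A.1 and A.2 hold with $\ell=1$ for every $\mathcal D$.

**Theorem 1 (Main Result).** *Let $\epsilon\in(0,1)$ and suppose A.1–A.4 hold. The algorithm uses $\mathrm{poly}(N,\Lambda,1/\epsilon)$ examples, oracle calls and time. With probability at least $0.9$, its output satisfies $\mathbb E(\hat f(x)-f(x))^2\le\epsilon$.*

Assumption A.4 can always be met.

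**Proposition 1 (Oracles).** *Under A.3, an oracle as in A.4, with $\Lambda$ and running time polynomial in $N/\epsilon$, exists in each of the following cases.*

*(a) The conditional law of $u$ given $x$ can be sampled efficiently. This includes every known product of Bernoulli distributions.*

*(b) $\mathcal D$ is an unknown distribution on $\mathbb Z^d$, and $\omega^{-2}\ge C\log(N/\epsilon)$ for a suitable $C=C(\ell)$.*

*(c) $\mathcal D$ is arbitrary, and the learner has an advice string of length $\mathrm{poly}(N/\epsilon)$ that depends only on $(\mathcal D,\omega,\ell,N,\epsilon)$.*

We now return to the doubly smoothed model.

**Corollary 1 (Smoothed parameters and inputs).** *Let $B\ge2$, $\tau,\omega\in(0,B]$ and $\mathbb E\|u\|^{40\ell}\le B^{40\ell}$. Take any one-hidden-layer network with a linear output and unnormalized parameters in $[-B,B]$, and add independent $\mathcal N(0,\tau^2)$ noise to each parameter. With an oracle from Proposition 1, the algorithm runs in time $\mathrm{poly}(d,B,1/\tau,1/\omega,1/\epsilon)$ and has the following guarantees.*

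*(a) If $m\le d$ and $\ell=1$, it achieves squared error at most $\epsilon$ with probability at least $3/4$.*

*(b) If $m\le\binom{d+\ell-1}{\ell}$, then with probability at least $3/4$, either it achieves squared error at most $\epsilon$ or more than $d/2$ perturbed neurons are $B$-bottlenecks.*

**Proposition 2 (Role of A.2).** *If Theorem 1 held for $\ell=2$ without A.2, then sums of $k$ conjunctions on $\{0,1\}^n$ could be learned in time $\mathrm{poly}(n,k,1/\epsilon)$ under every distribution. These include decision trees with $k$ leaves.*

**Discussion.** On the Bernoulli distribution of Daniely et al. (2023a), Corollary 1(a) gives an ordinary polynomial-time algorithm with no advice. Their lower bound therefore depends essentially on the output activation. For general $\mathcal D$, the advice is independent of the target network, so one string serves all targets.

For standard Gaussian inputs we take $u=0$ and $\omega=1$. There are then no bottlenecks, and A.1 is the condition of Awasthi et al. (2021). Proposition 2 indicates that this condition alone does not suffice under (2).

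## 5 Discussion

**Summary.** Inverse-polynomial input noise lets scalar labels reveal the moments of the gradient, once the visible kinks are removed. These moments suffice to learn neurons that leave no trace in the higher derivative tensors.

**Limitations and Future Work.** The smoothed problem remains open when $m>d$ and more than $d/2$ neurons are bottlenecks. Proposition 2 does not cover that case, because its weights are not perturbed. For general $\mathcal D$ we prove that the advice exists, but do not compute it efficiently. The learner is improper, and its polynomial exponents are large.

## Navigating Supplementary Material

Appendix A collects notation. Appendix B proves Theorem 1 from six lemmas, which are proved in Appendix C. Appendix D proves the remaining statements of Section 4.

## A Summary of Notation

| Symbol | Definition |
|---|---|
| $\pi_i$ | kink mass $\lvert a_i\rvert\kappa_i$; note that $\pi_i\le N^2$ |
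| $\alpha_i,\ \beta_i$ | $L_i(\varphi_1),\ L_i(\varphi_2)$ |
| $\lVert L_i\rVert$ | norm of $L_i$ on polynomials of degree at most $4\ell$ |
| $\mathcal I$ | neurons recovered in Stage I |
| $\mathcal J$ | $N$-bottleneck neurons outside $\mathcal I$ |

The constants hidden in $\lesssim$ do not depend on $C_0$. We choose $C_0$ last, so that $t$ times any of the finitely many hidden factors is at most $1/10$.

## B Proof of Theorem 1

We analyze the stages in order, each time conditioning on the success of the earlier steps.

**Accuracy of the estimates.** We claim that, with total failure probability at most $0.01$, every estimate has error at most $\eta^{20}$.

By Lemmas 2 and 3 below, $\|\varphi_j\|\lesssim1$, and the networks $f$, $[\hat z]_+$ and $f-f_1$ are admissible in the definition of $\mathcal T$. Expand the powers of the labels and use the independence of $\nu$. Replacing $\mathrm{He}_k(g)$ by $S_k$ then causes a bias $\lesssim\eta^{21}$. By Hölder's inequality and A.3, every averaged quantity has second moment $\lesssim1+\Lambda^2$. There are polynomially many estimates, so Chebyshev's inequality gives the claim with polynomially many examples. The same holds for $\mathbb E[\Phi\Phi^\top]$ and $\mathbb E[y'\Phi]$ in the final regression.

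**Recovering the visible kinks.** A neuron with small kink mass can have its gate frozen at $u$.

**Lemma 1 (Frozen gates).** *For every $i$,*

$$\big\|a_i\big([z_i(x)]_+-s_i(u)z_i(x)\big)\big\|_{L^2}+\big\|a_i\big(s_i(x)-s_i(u)\big)\big\|_{L^2}\lesssim\pi_i^{1/4}.$$

*If $i$ is not an $N$-bottleneck, then $a_i[z_i]_+$ is within $O_N(\pi_i^{1/4})$ in $L^2$ of either $0$ or $a_iz_i$.*

A neuron with large kink mass is separated from all the others in (3).

**Lemma 2 (Separation).** *With probability at least $0.99$, we have $\|\varphi_1\|,\|\varphi_2\|\lesssim1$ and, for all $i$ and all $j\ne i$,*

$$\pi_i\lesssim|\alpha_i|\lesssim\pi_i^{1/4},\qquad|\beta_i|\lesssim1,\qquad|\alpha_i\beta_j-\alpha_j\beta_i|\gtrsim\pi_i|\alpha_j|.$$

**Lemma 3 (Stage I).** *The kept neurons correspond bijectively to a set $\mathcal I\supseteq\{i:\pi_i\ge\eta\}$. The one corresponding to $i$ satisfies $\hat a=a_i+O_N(\eta)$ and $(\hat b,\hat w)=\pm(b_i,w_i)+O_N(\eta^3)$.*

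Since $[z]_+-[-z]_+=z$, a wrong sign leaves only an affine term. By Lemmas 1 and 3, there is therefore a network

$$f_2(x)=c_0'+\langle c',x\rangle+\sum_{i\in\mathcal J}a_i[z_i(x)]_+\quad\text{with}\quad\|f-f_1-f_2\|_{L^2}\lesssim\eta^{1/4}=t^7, \tag{4}$$

where $|c_0'|,\|c'\|\lesssim1$. Put $q=\nabla f_2(x)$. Each original neuron contributes at most $|a_i|$ to its norm, so $\|q\|\le N+N^2\le2N^2$.

By A.2, the vectors $(w_i)_{i\in\mathcal J}$ have a dual basis $(w_i^*)$ with $\|w_i^*\|\le N$. The affine functions $\lambda_i(p)=\langle w_i^*,p-c'\rangle$, which the algorithm does not know, satisfy

$$\lambda_i(q)=a_is_i(x),\qquad i\in\mathcal J. \tag{5}$$

**Enclosing the gradients.** The residual labels determine the low moments of $q$.

**Lemma 4 (Gradient moments).** *We have $\|M_k-\mathbb Eq^{\otimes k}\|\lesssim t^7$ for $k\le4$, and $\|\Omega-\mathbb E[q\tilde x^\top]\|\lesssim t^7$.*

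In particular $\|\hat\Sigma-\Sigma\|\le t^6$, so

$$\Sigma+t^6I\preceq\bar\Sigma\preceq\Sigma+3t^6I. \tag{6}$$

**Lemma 5 (The convex body).** *The set $P$ is convex and lies in the ball of radius $3N^2$. Moreover:*

*(a) $\Pr[q\notin P]\lesssim t^2$.*

*(b) For all $p\in P$ and $i\in\mathcal J$, the number $\lambda_i(p)$ is within $O_N(t)$ of the segment between $0$ and $a_i$.*

*(c) The maximization in Stage III takes polynomial time.*

**Predicting the remaining neurons.** Part (a) makes the correlation of $q$ with $\tilde x$ nearly attainable inside $P$.

**Lemma 6 (Matching correlations).** *The function $\bar p$ takes values in $P$, and $\|\mathbb E[(q-\bar p(x))\tilde x^\top]\|\lesssim t$.*

Fix $i\in\mathcal J$. Multiply the matrix in Lemma 6 by $w_i^{*\top}$ on the left and by $\tilde w_i$ on the right. By (5),

$$\big|\mathbb E\big[(a_is_i-\lambda_i(\bar p))z_i\big]\big|\lesssim t.$$

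By Lemma 5(b), $\lambda_i(\bar p(x))=a_i\sigma_i(x)+O_N(t)$ for some $\sigma_i(x)\in[0,1]$. The product $(s_i-\sigma_i)z_i$ is *pointwise nonnegative*, since $s_i=1$ when $z_i>0$ and $s_i=0$ otherwise. Hence $X=|a_i(s_i-\sigma_i)z_i|$ satisfies $\mathbb EX\lesssim t$. By Cauchy–Schwarz, $\mathbb EX^2\le(\mathbb EX)^{1/2}(\mathbb EX^3)^{1/2}\lesssim\sqrt t$. Therefore

$$\mathbb E\big(a_i[z_i]_+-\lambda_i(\bar p)z_i\big)^2\lesssim\sqrt t. \tag{7}$$

The function $c_0'+\langle c',x\rangle+\sum_{i\in\mathcal J}\lambda_i(\bar p(x))z_i(x)$ equals $\langle\theta^*,\Phi(x)\rangle$ for some $\theta^*$ with $\|\theta^*\|\lesssim1$. So $\theta^*$ is feasible in the regression. By (4) and (7), its squared error against $f-f_1$ is $\lesssim\sqrt t$.

Up to a term independent of $\theta$, the empirical and population objectives differ by at most $3\eta^{20}/t^2\le t$ on the feasible ball. Thus $\mathbb E(\hat f-f)^2\lesssim\sqrt t=\epsilon N^{-C_0/2}$, which gives error at most $\epsilon$ for large $C_0$. ∎

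## C Proof of Intermediate Results

**Proof of Lemma 1.** Let $\phi$ be the univariate standard normal density, so that $\kappa_i=\omega^{-1}\mathbb E\,\phi(z_i(u)/\omega)$. The bound $\Pr[\mathcal N(0,1)>|s|]\le2\phi(s)$ gives $\Pr[s_i(x)\ne s_i(u)]\le2\omega\kappa_i$.

Both differences in the lemma vanish outside this event, and on it they are at most $|a_i|(1+|z_i(x)|)$. By Hölder's inequality, their $L^2$ norms are $\lesssim|a_i|\kappa_i^{1/4}\lesssim\pi_i^{1/4}$.

For a neuron that is not a bottleneck, apply the same argument to the less likely value of $s_i(x)$. It has probability at most $N\kappa_i$. ∎

**Proof of Lemma 2.** By Cauchy–Schwarz and A.3,

$$\|H(F,\varphi)\|\lesssim\|F\|_{L^2}\|\varphi\|. \tag{8}$$

The variable $s_i(u)z_i(x)$ is affine in $x$ given $u$, so subtracting it from $[z_i]_+$ does not change $H$. Lemma 1, (8) and $\|h_i\|\ge1$ now give $\|L_i\|\lesssim\pi_i^{1/4}$.

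For the lower bounds, let $\mu_i$ be the law of $x$ given $z_i=0$. For every polynomial $\psi$ of degree at most $2\ell$,

$$L_i(z_i^{2\ell-2}\psi)=(2\ell-2)!\,a_i\kappa_i\,\mathbb E_{\mu_i}\psi.$$

Taking $\psi=1$ gives $\|L_i\|\gtrsim\pi_i$.

Now let $j\ne i$. By A.1, $\|w_i\pm w_j\|\ge1/(\ell N)$ for both signs, so $1-\langle w_i,w_j\rangle^2\gtrsim1$. The law $\mu_i$ is a mixture of Gaussians with covariance $\omega^2(I-w_iw_i^\top)$. Hence

$$\mathbb E_{\mu_i}z_j^{2\ell}\ge\big(\omega^2(1-\langle w_i,w_j\rangle^2)\big)^\ell\gtrsim1.$$

The polynomial $\varphi=z_i^{2\ell-2}z_j^{2\ell}$ thus has $\|\varphi\|\lesssim1$ and $|L_i(\varphi)|\gtrsim\pi_i$. Also $L_j(\varphi)=0$, because $\varphi$ vanishes to order $2\ell$ on $\{z_j=0\}$. Therefore $\operatorname{dist}(L_i,\mathbb RL_j)\gtrsim\pi_i$.

Finally, $\alpha_i$ and $\beta_i$ are $\mathcal N(0,\|L_i\|^2)$. The determinant $\alpha_i\beta_j-\alpha_j\beta_i$ is distributed as $\|L_j\|\operatorname{dist}(L_i,\mathbb RL_j)$ times the determinant of a standard $2\times2$ Gaussian matrix. The latter has density $e^{-|s|}/2$. These bounded densities, Markov's inequality for $\|\varphi_1\|$ and $\|\varphi_2\|$, and a union bound finish the proof. ∎

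**Proof of Lemma 3.** The vectors $h_i$ are $1/N$-independent, since $w_i^{\otimes\ell}$ is a subvector of $h_i$. Also $1\le\|h_i\|\lesssim1$.

*Every candidate is accurate.* Suppose $(r,v)$ passes step 1, and put $\zeta_j=\langle h_j,v\rangle$. Then $\|\hat A_1v\|\ge\eta^2$ and $\|(\hat A_2-r\hat A_1)v\|\le\eta^{15}\|\hat A_1v\|$. Hence $\|(A_2-rA_1)v\|\lesssim\eta^{15}$, and (3) gives

$$|(\beta_j-r\alpha_j)\zeta_j|\lesssim\eta^{15}\quad\text{for all }j. \tag{9}$$

Since $A_1v=\sum_j\alpha_j\zeta_jh_j$, some $i$ has $|\alpha_i\zeta_i|\gtrsim\eta^2$. Both factors are $\lesssim1$, so both are $\gtrsim\eta^2$. Lemma 2 then gives $\pi_i\gtrsim\eta^8$. For $j\ne i$, (9) yields

$$(\alpha_i\beta_j-\alpha_j\beta_i)\zeta_i\zeta_j=\alpha_i\zeta_i(\beta_j-r\alpha_j)\zeta_j-\alpha_j\zeta_j(\beta_i-r\alpha_i)\zeta_i=O_N(\eta^{15}).$$

By Lemma 2, the left side has magnitude $\gtrsim\eta^{10}|\alpha_j\zeta_j|$. Consequently

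$$\hat A_1v=\alpha_i\zeta_ih_i+O_N(\eta^5).$$

After reshaping, this is a rank-one matrix with left factor $\tilde w_i$, up to relative error $O_N(\eta^3)$. A perturbation of relative size $s$ moves the top singular vector of a rank-one matrix by $O(s)$, up to sign (Wedin, 1972). So $(\hat b,\hat w)=\pm\tilde w_i+O_N(\eta^3)$.

Since $H$ ignores affine terms, (8) gives $a_i\hat A'=\alpha_ih_ih_i^\top+O_N(\eta^3)$. Thus $\|\hat A'v\|\gtrsim\eta^2$, and

$$|\hat a-a_i|\le\frac{\|\hat A_1v-a_i\hat A'v\|}{\|\hat A'v\|}\lesssim\eta.$$

Distinct directions are at least $1/(\ell N)$ apart up to sign, so step 3 keeps each index that occurs exactly once.

*Every heavy neuron occurs.* Suppose $\pi_i\ge\eta$. Then $|\alpha_i|\gtrsim\eta$ and $|\beta_i/\alpha_i|\lesssim1/\eta$, so some grid point $r$ has $|\beta_i-r\alpha_i|\lesssim\eta^{17}$.

Choose a unit vector $v_0$ orthogonal to all $h_j$ with $j\ne i$, such that $|\langle h_i,v_0\rangle|\ge1/N$. Then $\|\hat A_1v_0\|^2\gtrsim\eta^2$, whereas $\eta^{-30}\|(\hat A_2-r\hat A_1)v_0\|^2\lesssim\eta^4$. So this $r$ passes step 1.

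Let $i'$ be the index it produces. By (9), $|\beta_{i'}-r\alpha_{i'}|\lesssim\eta^{13}$, and hence $|\alpha_i\beta_{i'}-\alpha_{i'}\beta_i|\lesssim\eta^{13}$. If $i'\ne i$, Lemma 2 makes this determinant $\gtrsim\pi_i|\alpha_{i'}|\gtrsim\eta^3$, a contradiction. ∎

**Proof of Lemma 4.** Freeze the gates of $f_2$ at $u$, and define

$$q_0=c'+\sum_{i\in\mathcal J}a_is_i(u)w_i,\qquad y_0=\nu+f_2(u)+\omega\langle q_0,g\rangle.$$

Every $i\in\mathcal J$ has $\pi_i<\eta$. By Lemma 1 and (4), both $y'-y_0$ and $q-q_0$ have $L^2$ norm $\lesssim t^7$.

Given $(u,\nu)$, the variable $y_0$ is affine in $g$. Gaussian integration by parts gives

$$\mathbb E[y_0^k\,\mathrm{He}_k(g)]=\mathbb E[\nabla_g^k(y_0^k)]=k!\,\omega^k\,\mathbb Eq_0^{\otimes k}.$$

Now use $|(y')^k-y_0^k|\le k|y'-y_0|(|y'|+|y_0|)^{k-1}$, Cauchy–Schwarz and A.3. These give $M_k=\mathbb Eq_0^{\otimes k}+O_N(t^7)$. As $q$ and $q_0$ are bounded, we may replace $q_0$ by $q$ at the same cost.

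Finally, integration by parts gives $\mathbb E[f_2(x)(\omega^{-1}g\tilde x^\top-[\,0\ \ I_d\,])]=\mathbb E[q\tilde x^\top]$. The claim for $\Omega$ follows from (4). ∎

**Proof of Lemma 5.** The set $P$ is a projection of the convex set $K$. If $Z\in K$ has first column $(1,p)$, then $Z\succeq\tilde p\tilde p^\top$, so $\|p\|^2\le\operatorname{tr}Z\le5N^4$.

(a) The matrix $Z^*=\tilde q\tilde q^\top$ satisfies every constraint of $K$ except possibly the last. By (6),

$$\mathbb E\big[\operatorname{vec}(Z^*)^\top\bar\Sigma^{-1}\operatorname{vec}(Z^*)\big]=\operatorname{tr}(\bar\Sigma^{-1}\Sigma)\le(d+1)^2.$$

Markov's inequality proves the claim.

(b) Write $\lambda_i(p)=\langle e,\tilde p\rangle$, where $\|e\|\lesssim1$. Let $e_0$ be the zeroth coordinate vector, and put $Q=ee^\top-a_iee_0^\top$. By (5),

$$\langle Q,Z^*\rangle=a_i^2(s_i^2-s_i)=0.$$

So $\operatorname{vec}Q$ lies in the kernel of $\Sigma$. For $Z\in K$, Cauchy–Schwarz and (6) give

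$$\langle Q,Z\rangle\le t^{-1}\big(\operatorname{vec}(Q)^\top\bar\Sigma\operatorname{vec}(Q)\big)^{1/2}\le\sqrt3\,t^2\|Q\|.$$

On the other hand, $Z\succeq\tilde p\tilde p^\top$ and $Ze_0=\tilde p$ give $\langle Q,Z\rangle\ge\lambda_i(p)(\lambda_i(p)-a_i)$. Outside the segment between $0$ and $a_i$, this product is at least the squared distance to the segment.

(c) Some realization of $Z^*$ has quadratic form at most $(d+1)^2$ in (a). Add $t^6\operatorname{diag}(0,I_d)$ to it. The result has smallest eigenvalue $\gtrsim t^6$, trace at most $4N^4+2$, and $\bar\Sigma^{-1}$-norm at most $d+2$. Thus, within the symmetric matrices with $Z_{00}=1$, the set $K$ contains a ball of radius $\gtrsim t^6$.

The set $K$ also has radius at most $5N^4$ and an efficient separation oracle. For a convex set with such an oracle, the ellipsoid method returns a feasible, approximately optimal point in time polynomial in the dimension and in the logarithms of the radius ratio and the inverse accuracy (Grötschel et al., 1988). ∎

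**Proof of Lemma 6.** Let $q'$ equal $q$ when $q\in P$, and a fixed point of $P$ otherwise. Lemma 4, Lemma 5(a) and Cauchy–Schwarz give $\hat\Omega=\mathbb E[q'\tilde x^\top]+O_N(t)$. Hence

$$\Delta_j:=G_j-G_{j-1}=\mathbb E[(q'-p_j)\tilde x^\top]+O_N(t).$$

Since $q'\in P$, the choice of $p_j$ gives $\langle q'-p_j,G_{j-1}\tilde x\rangle\le t\|G_{j-1}\|\|\tilde x\|$ pointwise. So there is $\Gamma\lesssim1$ with $\langle G_{j-1},\Delta_j\rangle\le\Gamma t\|G_{j-1}\|$ and $\|\Delta_j\|\le\Gamma$. It follows that

$$\|G_j\|^2\le(\|G_{j-1}\|+\Gamma t)^2+\Gamma^2.$$

By induction, $\|G_j\|\le\Gamma(jt+\sqrt j)$, and so $\|G_R\|/R\le2\Gamma t$. Finally, $G_R/R=\mathbb E[(q-\bar p)\tilde x^\top]+O_N(t)$, and $\bar p(x)\in P$ by convexity. ∎

## D Additional Theoretical Results

**Proof of Proposition 1.** Put $\chi=\eta^{21}$. By A.3, $\|T\|_{L^4}\lesssim1$ for all $T\in\mathcal T$.

(a) Sample $u'$ from the conditional law, put $g'=(x-u')/\omega$, and return $S_k=\mathrm{He}_k(g')$. The pairs $(x,g')$ and $(x,g)$ have the same law, so the error is zero and $\Lambda\lesssim1$. For a Bernoulli product, the conditional law is a product of explicit two-point laws.

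(b) Use the same formula, with $u'$ the integer point nearest to $x$. Each coordinate of $g'$ is at most the corresponding coordinate of $g$ in magnitude, so $\Lambda\lesssim1$. Also $\Pr[g'\ne g]\le2de^{-1/(8\omega^2)}$. By Hölder's inequality the error is $\lesssim e^{-1/(16\omega^2)}$, which is below $\chi$ for large $C$.

(c) Fix an entry $Y$ of some $\mathrm{He}_k(g)$, so that $\mathbb EY^2\le(4\ell)!$. Choose $\Gamma\lesssim1$ with $\mathbb ET^2\le\Gamma$ on $\mathcal T$. Let $\mathcal T'\subset\mathcal T$ be obtained by rounding all parameters toward zero, to $O(\log(N/\chi))$ bits.

Start with $S=0$. While some $T\in\mathcal T'$ has $|\mathbb E[T(Y-S)]|>\chi/2$, add $\pm\chi T/(2\Gamma)$ to $S$, with the sign of that expectation. Each step decreases $\mathbb E(Y-S)^2$ by at least $\chi^2/(4\Gamma)$. The process therefore stops after $\lesssim\chi^{-2}$ steps, with $\|S\|_{L^4}\lesssim1/\chi$.

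Since $\|Y-S\|_{L^2}\le\|Y\|_{L^2}$, sufficiently fine rounding gives $|\mathbb E[T(Y-S)]|\le\chi$ for every $T\in\mathcal T$. The advice lists the chosen tests and signs for each entry. ∎

**Proof of Corollary 1.** With probability at least $0.99$, all perturbed parameters are polynomially bounded. Let $v_i$ denote the perturbed, unnormalized hidden weights. We use the standard leave-one-out argument (see Bhaskara et al., 2014): if each of at most $m$ vectors has distance at least $s$ from the span of the others, then they are $s/\sqrt m$-independent.

For A.1, condition on all $v_j$ with $j\ne i$. Since $m\le\binom{d+\ell-1}{\ell}$, some unit symmetric tensor $U$ is orthogonal to all their $\ell$-th powers. The polynomial $\psi=\langle U,v_i^{\otimes\ell}\rangle$ in the Gaussian perturbation has $L^2$ norm at least $\tau^\ell$, from its top Hermite component. Carbery and Wright (2001) show that a Gaussian polynomial of degree $\ell$ satisfies

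$$\Pr\big[|\psi|\le s\|\psi\|_{L^2}\big]\le C\ell s^{1/\ell}$$

for an absolute constant $C$. Take $s=(100C\ell m)^{-\ell}$ and a union bound over $i$. This gives inverse-polynomial independence with probability at least $0.99$. In case (a) it also gives A.2.

In case (b), let $k=\min\{m,\lfloor d/2\rfloor\}$. The span of $k-1$ other weights has codimension at least $d/2$. So $v_i$ lies within $s\tau$ of it with probability at most $s^{d/2}$, for $s\le1$. There are at most $m^{d/2}$ choices of $i$ and these other weights. With $s=1/(10^4m)$, all sets of at most $k$ weights are inverse-polynomially independent with probability at least $0.99$. For $N\ge B$ every $N$-bottleneck is a $B$-bottleneck, so A.2 holds if there are at most $d/2$ of the latter.

On these events, $\|v_i\|$ and $1/\|v_i\|$ are polynomially bounded, so normalizing the weights costs only polynomial factors. Apply Theorem 1 with a polynomial $N$. The total failure probability is below $1/4$. ∎

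**Proof of Proposition 2.** Let $F$ be a sum of $k$ conjunctions. Pad its input $u$ with zeros to a sufficiently large dimension $d\ge\max\{n+2k,1/\epsilon\}$, and set $\omega=1/d$. Let $l_j$ be the affine function that equals, on the cube, $1/2$ minus the number of violated literals in conjunction $j$. Define

$$z_j=l_j(x)+x_{n+j},\qquad v_j=x_{n+k+j},$$

$$f=4\sum_{j=1}^k\Big([z_j+v_j+\tfrac18]_++[z_j-v_j+\tfrac18]_+-2[z_j]_+\Big).$$

Except with probability $4ke^{-d/128}$, all $|z_j-l_j(u)|$ and all $|v_j|$ are at most $1/8$. On that event, the three neurons of term $j$ are all active if conjunction $j$ holds, and all inactive otherwise. Hence $f(x)=F(u)$.

On the coordinates $\{n+j,n+k+j\}$, the weights of term $j$ restrict to $(1,1)$, $(1,-1)$ and $(1,0)$, and all other weights vanish. The tensor squares of these three vectors are linearly independent. So A.1 holds with $\ell=2$ and $N=O(d)$, and A.3 holds as well. Proposition 1(b) supplies A.4.

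Given examples $(u,F(u))$, run the learner on $(u+\omega g,F(u))$. With high probability, all of its polynomially many examples agree with $f$. The randomized hypothesis $u\mapsto\hat f(u+\omega g)$ then has squared error at most $2\epsilon+e^{-\Omega(d)}$ against $F$. ∎
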